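\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\H{\mathcal{H}}
\def\I{\mathcal{I}}
\def\N{\mathcal{N}}
\def\diiv{\operatorname{div}}
\def\capa{\operatorname{cap}}
\def\dist{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}

\begin{document}
\title{De-noising solutions of rough elliptic equations\\ under arbitrary non-homogeneous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoo and Owhadi \cite{YO} used gamblets to recover a function $u$ from its observation in white noise and a bound on $\L u$. For $\L=-\diiv(a\nabla\cdot)$ their risk is that of the Laplacian, however rough the conductivity $a$. We ask whether the medium is still irrelevant when the noise level is itself rough. We show that it is, in every dimension and for every finite precision measure $\mu$, including point sensors, sensors on thin sets and regions without data. The minimax risk is given up to a constant by an explicit formula in which $a$ does not appear. It is attained by gamblets at a single level, with measurement functions that depend on the noise only. We also show that, for every $p>0$, the eigenvalues of $\L^p+\mu$ and $(-\Delta)^p+\mu$ are comparable uniformly in $\mu$, although for $p>1$ the two form domains may have only $0$ in common. The main tool is a pointwise soft-thresholding procedure that preserves the domain of $\L^{p/2}$. Spectral equivalence to the Laplacian alone does not determine the risk.
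\end{abstract}

\section{Introduction}

Yoo and Owhadi \cite{YO} studied the recovery of a function $u$ from $u+\zeta$, where $\zeta$ is white noise of constant intensity, under a bound on $\|\L u\|_{L^2}$ for an elliptic operator $\L$. They showed that truncating the expansion of the data in operator adapted wavelets (gamblets \cite{O17}) is minimax in energy norm up to a constant. The risk depends on $\L$ only through its order and ellipticity. They mention non-homogeneous noise as a possible extension, without analyzing it.

In this paper we ask whether the medium can affect the risk when the noise is as rough as the medium. There are two reasons to think that it might. First, homogeneous noise is diagonal in the eigenbasis of $\L$, so that only the eigenvalues matter. With non-homogeneous noise the shape of the solutions matters too, and a microstructure might let them be small exactly where the data are accurate. Second, the priors of two media cannot be compared. In dimension one, if $a$ has no continuous version on any interval, then $0$ is the only $u\in H^1_0$ for which both $u''$ and $(au')'$ lie in $L^2$.

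Our setting is the following. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and let $a$ be a measurable symmetric matrix field with $\Lambda^{-1}I\leq a\leq\Lambda I$. Let
\begin{equation}
\L=-\diiv(a\nabla\cdot)
\end{equation}
with Dirichlet boundary conditions. For $t\geq0$ write $\H^t$ for the domain of $\L^{t/2}$ and
\begin{equation}
\|u\|_t:=\|\L^{t/2}u\|_{L^2(\Omega)}\,.
\end{equation}
Thus $\|\cdot\|_0$ is the $L^2$ norm, $\|\cdot\|_1$ is the energy norm, and $\|u\|_2=\|\L u\|_{L^2}$.

The noise is described by a known finite Borel measure $\mu$ on $\Omega$, its \emph{precision}. We observe
\begin{equation}\label{eqobs}
\eta(\varphi)=\int\varphi u\,d\mu+\zeta(\varphi)\,,\qquad\varphi\in L^2(\mu)\,,
\end{equation}
where $\zeta$ is the centered Gaussian process with $\E[\zeta(\varphi)\zeta(\varphi')]=\int\varphi\varphi'\,d\mu$. Fix $0\leq t<p$, and for $M>0$ let
\begin{equation}
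V_M:=\{u\in\H^p\cap C_b(\Omega)\mid\|u\|_p\leq M\}\,.
\end{equation}
We require $u$ to be bounded and continuous only to give \eqref{eqobs} a meaning for every $\mu$. This is automatic if $2p>d$.

\begin{Problem}\label{pb}
Determine, up to constants independent of $\mu$ and $M$, the minimax risk
\begin{equation}
R(\L,\mu,M):=\inf_{v}\sup_{u\in V_M}\E\big[\|u-v(\eta)\|_t^2\big]\,,
\end{equation}
where $v$ ranges over all estimators with values in $\H^t$. Does its order depend on $a$?
\end{Problem}

\begin{Example}
If $\mu=\sigma(x)^{-2}dx$, we observe $u$ in white noise of local amplitude $\sigma(x)\in(0,\infty]$. The running example of \cite{YO} is the case of constant $\sigma$ with $p=2$ and $t=1$. If $\mu=\sum_i\sigma_i^{-2}\delta_{x_i}$, we observe the values $u(x_i)$ with independent $\N(0,\sigma_i^2)$ errors.
\end{Example}

For classical smoothness classes on an interval, Efromovich and Pinsker \cite{EP} found the exact asymptotic risk under a fixed regular noise profile, and \cite{APS} treats design densities with isolated zeros. For general ellipsoids and linear observations, \cite{PWX} expresses the risk up to a constant as a matrix optimization problem. That expression involves the operator and does not say how the risk depends on it. Minimax rates under priors given by constant coefficient operators are studied in \cite{Dou}. For rough $a$, recovery from noiseless point values was analyzed in \cite{OZB}, and from noiseless averages over small sets in \cite{CH}. We know of no geometric formula for the risk that is valid for all $\mu$, even when $a=I$.

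Our formula uses the functional that Molchanov introduced to decide whether $-\Delta+\mu$ has discrete spectrum (see \cite{MS}). Maz'ya extended that criterion to polyharmonic operators \cite{Maz}, and Otelbaev obtained related two-sided eigenvalue bounds \cite{Ote}. For $p=1$ the relevant capacity is insensitive to $a$, as in the theorem of Littman, Stampacchia and Weinberger on regular boundary points \cite{LSW}. For $p>1$, functions that vanish on a set of small capacity are classically obtained by composing a potential $w$ with a smooth function $F$; see \cite[Sec.~3.3]{AH}, and \cite{HMS} for semigroups satisfying gradient estimates. This method is not available here. Already $\L F(w)$ contains the term $F''(w)\nabla w^Ta\nabla w$, which need not be in $L^2$ \cite{Mey}.

We replace composition by an iteration over frequencies (Theorem \ref{thmsoft}), which is the main new step. It uses Peetre's maximal function \cite{Pee}. Correcting one frequency at a time while keeping a pointwise bound is in the spirit of Uchiyama's construction \cite{Uch}. Alternating cutoffs with smoothing was used in \cite{RST} to build bump functions on fractals.

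Section \ref{secgam} constructs the gamblets and Section \ref{secden} solves Problem \ref{pb}. Section \ref{seccomp} shows that the answer fails in the wider class of operators allowed in \cite{YO}. The main proofs are in Section \ref{secproof}. We do not address computational complexity.

\section{Gamblets adapted to the noise}\label{secgam}

\subsection{Cells and their effective precision}
For $k\in\mathbb{Z}$ write $h=2^{-k}$. Let $(\tau_i)_{i\in\I^{(k)}}$ be the open dyadic cubes of side $h$ that are contained in $\Omega$. Let $z_i$ be the center of $\tau_i$, and let $B_i$ be the closed ball of center $z_i$ and radius $h/4$.

Let $G_p$ be the Bessel kernel, i.e.\ the convolution kernel of $(1-\Delta)^{-p/2}$ on $\R^d$. The Bessel capacity \cite{AH} of $K\subset\R^d$ is
\begin{equation}
\capa(K):=\inf\big\{\|g\|_{L^2(\R^d)}^2\mid g\geq0,\ G_p*g\geq1\text{ on }K\big\}\,.
\end{equation}
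Given $\gamma>0$, define the \emph{effective precision} of the cell $i\in\I^{(k)}$ by
\begin{equation}\label{eqmi}
m_i:=\inf\big\{\mu(B_i\setminus K)\mid K\text{ Borel},\ \capa\big(h^{-1}(K-z_i)\big)\leq\gamma\big\}\,.
\end{equation}
This is Molchanov's functional. If $2p>d$, points have positive capacity, and so $m_i=\mu(B_i)$ for small $\gamma$.

\subsection{Measurement functions}
For a probability measure $\phi$ write
\begin{equation}
\mathcal{E}_h(\phi):=\iint G_{2p}\big((x-y)/h\big)\,d\phi(x)\,d\phi(y)\,.
\end{equation}

\begin{Lemma}\label{lemmeas}
If $m_i>0$, there is a function $\varphi_i$ vanishing outside $B_i$ such that $\phi_i:=\varphi_i\mu$ is a probability measure and
\begin{equation}\label{eqmeas}
0\leq\varphi_i\leq1/m_i\,,\qquad\mathcal{E}_h(\phi_i)\leq1/\gamma\,.
\end{equation}
\end{Lemma}
\begin{proof}
We may assume that $h=1$ and $z_i=0$. Let $\Phi$ be the set of $\varphi\in L^2(B_i,\mu)$ with $0\leq\varphi\leq1/m_i$ and $\int\varphi\,d\mu=1$. It is convex and weakly compact. Let $\mathcal{G}$ be the convex set of bounded $g\geq0$ with $\|g\|_{L^2}\leq1$. For $g\in\mathcal{G}$, the set $K=\{G_p*g\geq\gamma^{-1/2}\}$ has capacity at most $\gamma$. Hence $\varphi=1_{B_i\setminus K}/\mu(B_i\setminus K)$ belongs to $\Phi$, and
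\[
\int\varphi\,(G_p*g)\,d\mu\leq\gamma^{-1/2}\,.
\]
The left side is bilinear and weakly continuous in $\varphi$. By the minimax theorem \cite{Fan}, a single $\varphi_i\in\Phi$ satisfies this inequality for all $g\in\mathcal{G}$. Therefore $\mathcal{E}_1(\phi_i)=\|G_p*\phi_i\|_{L^2}^2\leq1/\gamma$.
\end{proof}

The $\phi_i$ do not depend on $a$. If $2p>d$ and $\gamma$ is small, one can take $\varphi_i=1_{B_i}/\mu(B_i)$, so that $\eta(\varphi_i)$ is the precision weighted average of the data in $B_i$.

\subsection{Operator adapted pre-wavelets}
Suppose that $m_i>0$ for all $i\in\I^{(k)}$. By Lemma \ref{lemsamp} below, integration against $\phi_i$ extends to a continuous functional $[\phi_i,\cdot]$ on $\H^p$, and the matrix
\begin{equation}
\Theta_{i,j}:=[\phi_i,\L^{-p}\phi_j]
\end{equation}
is invertible. The gamblets of $\L^p$ associated with these measurement functions are
\begin{equation}
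\psi_i:=\sum_{j\in\I^{(k)}}(\Theta^{-1})_{i,j}\,\L^{-p}\phi_j\,.
\end{equation}
We use $\L^p$ rather than $\L$ because the $\phi_i$ need not lie in $H^{-1}(\Omega)$. For $p=2$ and Dirac measurements, the $\psi_i$ are the rough polyharmonic splines of \cite{OZB}. By construction $[\phi_i,\psi_j]=\delta_{i,j}$ and $\|\psi_i\|_p^2=(\Theta^{-1})_{i,i}$, and
\begin{equation}
u^{(k)}:=\sum_{i\in\I^{(k)}}[\phi_i,u]\,\psi_i
\end{equation}
is the $\H^p$-orthogonal projection of $u$ on their span.

\section{De-noising at a single level}\label{secden}

\subsection{Near minimax recovery}
Write
\begin{equation}
N_k:=h^{d-2p}\sum_{i\in\I^{(k)}}\frac1{m_i}\in[0,\infty]\,,\qquad h=2^{-k}\,.
\end{equation}
When $N_k<\infty$, define the estimator
\begin{equation}
\eta^{(k)}:=\sum_{i\in\I^{(k)}}\eta(\varphi_i)\,\psi_i\,.
\end{equation}
For large $h$ there are no cells, so that $N_k=0$ and $\eta^{(k)}=0$. On the other hand $\sum_im_i\leq\mu(\Omega)$, so the Cauchy--Schwarz inequality gives $N_k\geq h^{d-2p}|\I^{(k)}|^2/\mu(\Omega)$, which tends to infinity with $k$. We can therefore define
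\begin{equation}
l^\dagger:=\min\{k\mid N_k>M^2\}-1\,.
\end{equation}

The following theorem shows that this level, which does not depend on $a$, determines the risk.

\begin{Theorem}\label{thmmain}
There is $\gamma_0>0$, depending only on $d$ and $p$, such that for $0<\gamma\leq\gamma_0$, every finite measure $\mu$ and every $M>0$,
\begin{equation}\label{eqmain}
C^{-1}M^24^{-(p-t)l^\dagger}\leq R(\L,\mu,M)\leq\sup_{u\in V_M}\E\big[\|u-\eta^{(l^\dagger)}\|_t^2\big]\leq CM^24^{-(p-t)l^\dagger}\,.
\end{equation}
The constant $C$ depends only on $d,p,t,\gamma,\Lambda$ and $\Omega$. In particular,
\begin{equation}\label{equniv}
C^{-1}R(-\Delta,\mu,M)\leq R(\L,\mu,M)\leq C\,R(-\Delta,\mu,M)\,.
\end{equation}
\end{Theorem}
\begin{proof}
See Subsection \ref{subsecmain}.
\end{proof}

For instance, take $d\leq3$, the prior $\|\L u\|_{L^2}\leq M$ and noise of amplitude $\sigma(x)$. The risk in energy norm is then of order $M^2h^2$, where $h$ is the largest dyadic length for which
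\begin{equation}
h^{d-4}\sum_i\Big(\int_{B_i}\sigma^{-2}\Big)^{-1}>M^2\,.
\end{equation}

\subsection{The spectrum of the posterior precision}
For $r\geq1$ let
\begin{equation}
\lambda_r(\L^p+\mu):=\inf_{F}\ \max_{v\in F\setminus\{0\}}\frac{\|v\|_p^2+\int v^2\,d\mu}{\|v\|_0^2}\,,
\end{equation}
where $F$ ranges over the $r$-dimensional subspaces of $\H^p\cap C_b(\Omega)$. If $\mu$ has a bounded density $W$, these are the eigenvalues of the operator $\L^p+W$.

Call $i\in\I^{(k)}$ \emph{poorly observed} if $m_i<h^{d-2p}$. Let $k_r$ be the smallest level with at least $r$ poorly observed cells. It exists because at most $\mu(\Omega)h^{2p-d}=o(h^{-d})$ cells fail to be poorly observed.

\begin{Theorem}\label{thmeig}
Let $p>0$ and $0<\gamma\leq\gamma_0$. For every finite measure $\mu$ and every $r\geq1$,
\begin{equation}\label{eqeig}
C^{-1}4^{pk_r}\leq\lambda_r(\L^p+\mu)\leq C\,4^{pk_r}\,,
\end{equation}
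where $C$ depends only on $d,p,\gamma,\Lambda$ and $\Omega$. In particular,
\begin{equation}\label{eqeiguniv}
C^{-1}\lambda_r\big((-\Delta)^p+\mu\big)\leq\lambda_r(\L^p+\mu)\leq C\,\lambda_r\big((-\Delta)^p+\mu\big)\,.
\end{equation}
\end{Theorem}
\begin{proof}
See Subsection \ref{subseceig}.
\end{proof}

For $a=I$ and integer $p$, bounds of the type \eqref{eqeig} belong to the classical theory \cite{Maz,Ote}. For $p\leq1$, \eqref{eqeiguniv} follows from the operator monotonicity of $x^p$. For $p>1$, in general neither of $\L^p$ and $(-\Delta)^p$ is bounded by a multiple of the other.

When $2p>d$, the operator $\L^p+\mu$ is the posterior precision for the Gaussian prior $\N(0,\L^{-p})$. Summing the inverse eigenvalues shows that the integrated posterior variance is also independent of the medium, up to a constant.

\subsection{Illustrations}
We write $h^\dagger=2^{-l^\dagger}$, so that the risk is of order $M^2(h^\dagger)^{2(p-t)}$. In the examples $\gamma$ is small, and the formulas hold when their right sides are small.

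\subsubsection{Noise that blows up along a subspace}
Let $S$ be an affine subspace of dimension $e<d$ that meets $\Omega$, and let $\sigma(x)=\varepsilon\dist(x,S)^{-\alpha}$ with $\alpha\geq0$. Since $|K|\leq\capa(K)$, the set removed in \eqref{eqmi} has at most half the volume of $B_i$. Hence
\[
m_i\asymp\varepsilon^{-2}h^d\big(h+\dist(z_i,S)\big)^{2\alpha}\,,\qquad
N_k\asymp\varepsilon^2h^{-2p-d}\int_\Omega\big(h+\dist(x,S)\big)^{-2\alpha}dx
\]
for small $h$. If $e+2\alpha\neq d$, this gives
\begin{equation}
h^\dagger\asymp(\varepsilon/M)^{\frac{2}{2p+\max(d,\,e+2\alpha)}}\,.
\end{equation}
For $\alpha=0$ and $p=2$ this is the resolution found in \cite{YO}.

\subsubsection{Small sensors}\label{subsubsmall}
Let $2p<d$. Around each point of $\ell\mathbb{Z}^d$, spread a precision $\varepsilon^{-2}\ell^d$ uniformly on a ball of radius $\varrho\leq\ell/4$, and restrict the result to $\Omega$. Define $h_0$ by $h_0^{2p}=\ell^d/\varrho^{d-2p}$.

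For $h\geq Ch_0$, the normalized restriction of $\mu$ to $B_i$ has bounded energy $\mathcal{E}_h$. It therefore gives little mass to sets of small capacity, and $m_i\asymp\varepsilon^{-2}h^d$. For $h\leq h_0/C$, some $m_i$ vanishes: either some $B_i$ misses the sensors, or the sensors that meet $B_i$ have rescaled capacity $O((h/h_0)^{2p})$. Hence
\begin{equation}
h^\dagger\asymp\max\big\{(\varepsilon/M)^{\frac2{2p+d}},\,h_0\big\}\,.
\end{equation}
The floor $h_0$ can be much larger than the spacing $\ell$, and no uniformly elliptic medium lowers it.

\section{Comparisons}\label{seccomp}

\subsection{Unweighted averages and local truncation}
Since gamblets are localized, it is tempting to keep the averages of \cite{YO} and truncate at a finer level where the noise is weaker. Theorem \ref{thmmain} shows that a variable level is never needed for the order of the minimax risk. The reason is that the whole budget $M$ can be spent in the least well resolved region.

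What does have to change is the averaging. A plain average has a variance governed by the arithmetic mean of $\sigma^2$, which can be arbitrarily larger than the harmonic mean obtained by precision weighting. When $2p<d$, the harmonic means are not sufficient to determine the risk either, as Subsection \ref{subsubsmall} shows.

\subsection{Spectrally equivalent operators}
The second order operators allowed in \cite{YO} are all the local, symmetric and positive bijections from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$. The constants there depend on the operator only through its norm and the norm of its inverse. The comparison \eqref{equniv} is false in that generality. In the next statement, each risk is defined with the norms of its own operator.

\begin{Proposition}\label{propcounter}
Let $d=3$, $p=2$, $t=1$ and $M=1$. There is $c>0$, depending only on $\Omega$, with the following property. For every $\varepsilon\in(0,1)$ there are a finitely supported measure $\mu$ and a bounded function $W\geq0$ such that $\L':=-\Delta+W$ satisfies
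\begin{equation}
-\Delta\leq\L'\leq(1+\varepsilon)(-\Delta)\,,\qquad R(-\Delta,\mu,1)\leq\varepsilon\,,\qquad R(\L',\mu,1)\geq c\,.
\end{equation}
\end{Proposition}
\begin{proof}
Take $k$ large, and let $\mu$ put at each center $z_i$, $i\in\I^{(k)}$, a mass so large that $N_k\leq1$. By \eqref{equpper} below, $R(-\Delta,\mu,1)\leq C4^{-k}\leq\varepsilon$. For $\varrho\in(0,1)$ let
\[
D_i(x):=|x-z_i|^2+\varrho^2\,,\qquad W:=6\alpha\sum_iD_i^{-1}\,,\qquad\alpha:=\frac{\varepsilon}{24|\I^{(k)}|}\,.
\]
Hardy's inequality $\int v^2|x-z_i|^{-2}\leq4\int|\nabla v|^2$ gives the bounds on $\L'$.

Let $f=|\Omega|^{-1/2}$ and $u=(\L')^{-1}f$. The energy of $u$ is at least $\frac12\int f(-\Delta)^{-1}f$. Since $\Delta D_i^{\alpha/2}\leq3\alpha D_i^{\alpha/2-1}$, we have $\L'D_i^{\alpha/2}\geq3\alpha D_i^{\alpha/2-1}$. The maximum principle gives $0\leq u\leq AD_i^{\alpha/2}$ with $A$ independent of $\varrho$. Thus $u(z_i)\leq A\varrho^\alpha$, and $\int u^2d\mu\leq1$ for small $\varrho$.

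Any test between $u$ and $-u$ then has average error probability at least $\mathbb{P}[\N(0,1)>1]>1/7$. Hence the risk is at least one seventh of the energy of $u$.
\end{proof}

\section{Proof of near minimax recovery}\label{secproof}

We write $C$ for constants with the dependence stated in the theorems. The domain enters only through a constant $c_\Omega>0$ such that $|B(x,\varrho)\setminus\Omega|\geq c_\Omega\varrho^d$ for all $x\in\partial\Omega$ and $\varrho>0$. Dilations preserve $c_\Omega$ and $\Lambda$, and a dilation of ratio $h$ multiplies $\|v\|_t^2$ by $h^{d-2t}$. We will use this to normalize the side of the cells.

\subsection{Bounds on the heat kernel}
Let $(\lambda_r,e_r)$ be the $L^2$-normalized eigenpairs of $\L$. We use the following classical facts \cite{Aro,Dav,FS}, whose constants depend only on $d$ and $\Lambda$. The $e_r$ belong to $C_b(\Omega)$. For $s>0$ the heat kernel $P_s(x,y)=\sum_re^{-s\lambda_r}e_r(x)e_r(y)$ converges uniformly, and for some $\kappa\geq1$,
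\begin{align}
&0\leq P_s(x,y)\leq Cs^{-d/2}e^{-|x-y|^2/(4\kappa s)}\,,\label{eqheatup}\\
&P_s(x,y)\geq C^{-1}s^{-d/2}\quad\text{if }|x-y|\leq\sqrt s\text{ and }B(x,4\sqrt s)\subset\Omega\,.\label{eqheatlow}
\end{align}
For $v\in C_b(\Omega)$, $e^{-s\L}v$ converges to $v$ pointwise and boundedly as $s\to0$. The operator $\cos(\xi\sqrt\L)$ enlarges supports by at most $\sqrt\Lambda|\xi|$ \cite{Sik}. Finally, by \cite[Thm.~8.17]{GT}, if $h=1$ and $v\in H^1(\tau_i)$ solves $-\diiv(a\nabla v)=f$, then
\begin{equation}\label{eqdg}
\sup_{B_i}|v|\leq C\big(\|v\|_{L^2(\tau_i)}+\|f\|_{L^\infty(\tau_i)}\big)\,.
\end{equation}

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The next lemma is standard (see \cite{CKP}). We include the short proof.

\begin{Lemma}\label{lemker}
For $\varrho>0$ and $n\geq0$, the kernel of $S=\chi(\varrho\sqrt\L)$ satisfies
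\begin{equation}
\sup_{x\in\Omega}\int_\Omega|S(x,y)|\,(1+|x-y|/\varrho)^n\,dy\leq C(n,d,\Lambda)\,.
\end{equation}
\end{Lemma}
\begin{proof}
By dilation take $\varrho=1$. With $F(\lambda)=e^{\lambda^2}\chi(\lambda)$ we have
\[
S(x,\cdot)=\frac1{2\pi}\int_\R\hat F(\xi)\cos(\xi\sqrt\L)P_1(x,\cdot)\,d\xi\,.
\]
By \eqref{eqheatup}, $\cos(\xi\sqrt\L)P_1(x,\cdot)$ is bounded in $L^2$. If $\sqrt\Lambda|\xi|\leq T/2$, its $L^2$ norm outside $B(x,T)$ is at most that of $P_1(x,\cdot)$ outside $B(x,T/2)$. Since $\hat F$ decays rapidly, the $L^2$ norm of $S(x,\cdot)$ outside $B(x,T)$ decays faster than any power of $T$. Apply the Cauchy--Schwarz inequality on dyadic annuli and sum.
\end{proof}

\subsection{Bounds on the measurement functions}
Write $\bar v_i$ for the Lebesgue average of $v$ over $\tau_i\setminus B_i$. When $h=1$,
\begin{equation}\label{eqpoin}
\|v\|_0^2\leq C\|v\|_1^2+C\sum_{i\in\I^{(k)}}\bar v_i^2\qquad\text{for }v\in H^1_0(\Omega)\,.
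\end{equation}
To see this, extend $v$ by zero. On each $\tau_i$ use the Poincar\'e inequality. Any other dyadic unit cube $\tau$ that meets $\Omega$ contains a point of $\partial\Omega$. Then $v$ vanishes on a fixed fraction of the concentric cube $3\tau$, and so $\|v\|_{L^2(\tau)}\leq C\|\nabla v\|_{L^2(3\tau)}$.

\begin{Lemma}\label{lemsamp}
For each $i\in\I^{(k)}$, let $\phi_i$ be a probability measure on $B_i$ with $\mathcal{E}_h(\phi_i)\leq E$. Then integration against $\phi_i$ extends from $\H^p\cap C_b(\Omega)$ to a continuous functional on $\H^p$. Moreover, with $C$ depending also on $E$,
\begin{align}
\|v\|_0^2&\leq Ch^d\sum_i[\phi_i,v]^2+Ch^{2p}\|v\|_p^2\qquad\text{for }v\in\H^p\,,\label{eqsamp}\\
\Theta&\geq C^{-1}h^{2p-d}I\,.\label{eqgram}
\end{align}
\end{Lemma}
\begin{proof}
Take $h=1$. For $c\in\R^{\I^{(k)}}$ let $\nu=\sum_ic_i\phi_i$ and $\hat\nu_r=\int e_r\,d\nu$. Recall that
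\[
G_{2p}(x)=\frac1{\Gamma(p)}\int_0^\infty s^{p-1}e^{-s}(4\pi s)^{-d/2}e^{-|x|^2/(4s)}\,ds\,.
\]
By \eqref{eqheatup},
\[
\sum_r\frac{\hat\nu_r^2}{(\kappa+\lambda_r)^p}
=\frac1{\Gamma(p)}\int_0^\infty s^{p-1}e^{-\kappa s}\iint P_s\,d\nu\,d\nu\,ds
\leq C\sum_{i,j}|c_ic_j|\iint G_{2p}(x-y)\,d\phi_i\,d\phi_j\,.
\]
The last double integral is at most $E$ for $i=j$. For $i\neq j$ it decays exponentially in $|z_i-z_j|$, because $\dist(B_i,B_j)\geq|z_i-z_j|/2$. So the right side is at most $C|c|^2$.

It follows that $[\phi_i,v]:=\sum_r(\int e_r\,d\phi_i)(\int_\Omega ve_r)$ converges absolutely for $v\in\H^p$, and that
\begin{equation}\label{eqtrace}
\sum_i[\phi_i,v]^2\leq C\big(\|v\|_0^2+\|v\|_p^2\big)\,.
\end{equation}
Also $[\phi_i,v]=\lim_{s\to0}\int e^{-s\L}v\,d\phi_i$, which equals $\int v\,d\phi_i$ if $v\in C_b(\Omega)$.

To prove \eqref{eqsamp}, let $\epsilon\in(0,1)$. Write $v=v'+v''$, where $v'$ is the projection of $v$ on the eigenfunctions with $\lambda_r\leq\epsilon^2$. Then $\|v'\|_1\leq\epsilon\|v'\|_0$, and $\L v'=e^{-\L}f$ with $\|f\|_0\leq3\epsilon^2\|v'\|_0$. By \eqref{eqheatup} and the Cauchy--Schwarz inequality,
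\[
\sum_i\sup_{\tau_i}|\L v'|^2\leq C\int_\Omega f(y)^2\sum_i\sup_{x\in\tau_i}e^{-|x-y|^2/(4\kappa)}\,dy\leq C\|f\|_0^2\,.
\]
Now apply \eqref{eqdg} and the Poincar\'e inequality to $v'-\bar v'_i$. (This uses that constants solve the homogeneous equation, which is what fails in Proposition \ref{propcounter}.) We obtain
\[
\sum_i\big([\phi_i,v']-\bar v'_i\big)^2\leq C\|v'\|_1^2+C\|f\|_0^2\leq C\epsilon^2\|v'\|_0^2\,.
\]
Together with \eqref{eqpoin}, this gives $\|v'\|_0^2\leq C\sum_i[\phi_i,v']^2$ for a small fixed $\epsilon$. We conclude by applying \eqref{eqtrace} to $v''$ and using $\|v''\|_0\leq\epsilon^{-p}\|v\|_p$.

To prove \eqref{eqgram}, note that for every $s>0$,
\[
c^T\Theta c=\sum_r\lambda_r^{-p}\hat\nu_r^2\geq C^{-1}s^p\sum_{i,j}c_ic_j\iint P_s\,d\phi_i\,d\phi_j\,.
\]
For $s\leq1/128$, \eqref{eqheatlow} gives
\[
\iint P_s\,d\phi_i\,d\phi_i=\|e^{-s\L/2}\phi_i\|_0^2\geq\Big(\int_{\tau_i}e^{-s\L/2}\phi_i\Big)^2\geq C^{-1}\,,
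\]
with $C$ independent of $s$. By \eqref{eqheatup}, the off-diagonal entries in each row sum to at most $Cs^{-d/2}\sum_{z\in\mathbb{Z}^d\setminus\{0\}}e^{-|z|^2/(16\kappa s)}$, which tends to $0$ with $s$. For a small fixed $s$ this sum is less than half of each diagonal entry, and \eqref{eqgram} follows.
\end{proof}

\begin{Lemma}\label{lemfried}
If $v\in\H^t$ vanishes outside $\bigcup_{i\in\I^{(k)}}B_i$, then $\|v\|_0\leq Ch^t\|v\|_t$.
\end{Lemma}
\begin{proof}
Take $h=1$ and split $v=v'+v''$ as above. Since $\bar v'_i=-\bar v''_i$, \eqref{eqpoin} gives $\|v'\|_0^2\leq C\epsilon^2\|v'\|_0^2+C\|v''\|_0^2$. For a small fixed $\epsilon$ we deduce that $\|v\|_0\leq C\|v''\|_0\leq C\epsilon^{-t}\|v\|_t$.
\end{proof}

\subsection{Soft-thresholding without the chain rule}
In this subsection and the next, constants depend only on $d,p$ and $\Lambda$. Let $\rho:=2^{-p-1}$. Fix an integer $n>2d$ with $(2/3)^n\leq\rho$, and write
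\begin{equation}
\omega_j(x):=(1+2^j|x|)^n\,,\qquad c_0:=\tfrac12\,6^{-n}\,.
\end{equation}
Note that $\omega_j(x+y)\leq\omega_j(x)\omega_j(y)$. Call $g\geq0$ \emph{$j$-tempered} if $g(y)\leq\omega_j(x-y)g(x)$ for all $x,y$. This property is preserved by sums, and it implies that $g$ is $(j+1)$-tempered.

For $\delta\in(0,1/2)$ and $j\geq-1$ let
\begin{equation}
S_j:=\chi(\delta2^{-j}\sqrt\L)\,,\qquad E_j:=\operatorname{span}\{e_r\mid\delta\sqrt{\lambda_r}\leq2^j\}\,.
\end{equation}
Then $S_j$ is the identity on $E_j$ and maps $L^2(\Omega)$ into $E_{j+1}$. We have
\[
\big(\omega_j(x)^2-1\big)\omega_j(x)\leq2n\delta\,(1+2^j|x|/\delta)^{3n}\,.
\]
By Lemma \ref{lemker}, we can therefore fix $\delta$ so small that
\begin{equation}\label{eqcomm}
\int_\Omega|S_j(x,y)|\,\big(\omega_j(x-y)^2-1\big)\,\omega_j(x-y)\,dy\leq\rho\qquad\text{for all }x\in\Omega\text{ and all }j\,.
\end{equation}
We also require $4\delta\sqrt\Lambda\,\|\nabla T\|_{L^2}\leq\|T\|_{L^2}$ for the tent function $T(x):=(1-|x|)_+$.

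For any functions $q_j\in L^2(\Omega)$,
\begin{equation}\label{eqsynth}
\Big\|\sum_{j\geq-1}S_jq_j\Big\|_p^2\leq C\sum_{j\geq-1}4^{jp}\|q_j\|_0^2\,.
\end{equation}
Indeed, only the indices with $2^{j+1}\geq\delta\sqrt{\lambda_r}$ contribute to the coefficient of $e_r$, and the sum of $4^{-jp}$ over these indices is at most $C\lambda_r^{-p}$. So \eqref{eqsynth} follows from the Cauchy--Schwarz inequality, applied to each coefficient.

The following theorem shows that a band-limited function can be shrunk pointwise, and set exactly to zero, by corrections of the form \eqref{eqsynth}.

\begin{Theorem}\label{thmsoft}
Let $u_0\in E_0$ and $U_0(x):=\sup_{y\in\Omega}|u_0(y)|/\omega_0(x-y)$. For $j\geq0$ let $g_j$ be $j$-tempered, with $g_{j+1}\geq\rho g_j$ and $\sum_j\|g_j\|_{L^\infty}<\infty$. Then there are functions $q_j$ on $\Omega$ with $|q_j|\leq g_j$ such that
\begin{equation}
u:=u_0-\sum_{j\geq0}S_jq_j
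\end{equation}
belongs to $C_b(\Omega)$ and satisfies, at every point of $\Omega$,
\begin{equation}\label{eqsoft}
|u|\leq\Big(U_0-c_0\sum_{j\geq0}g_j\Big)_+\,.
\end{equation}
\end{Theorem}
\begin{proof}
We construct $u_j\in E_j$ by induction. Given $u_j$, let
\[
U_j(x):=\sup_{y\in\Omega}\frac{|u_j(y)|}{\omega_j(x-y)}\,.
\]
This function is $j$-tempered and dominates $|u_j|$. If $u_j=0$, take all remaining corrections to be zero, and we are done. Otherwise $U_j>0$ everywhere, and we set
\begin{equation}
\theta_j:=\min(1,g_j/U_j)\,,\qquad q_j:=\theta_ju_j\,,\qquad u_{j+1}:=u_j-S_jq_j\in E_{j+1}\,.
\end{equation}
Then $|q_j|\leq g_j$. By Lemma \ref{lemker}, the $u_j$ converge uniformly to a function $u\in C_b(\Omega)$.

We first bound $u_{j+1}$. Since $S_ju_j=u_j$,
\[
u_{j+1}(x)=\big(1-\theta_j(x)\big)u_j(x)-\int_\Omega S_j(x,y)\big(\theta_j(y)-\theta_j(x)\big)u_j(y)\,dy\,.
\]
Both $g_j$ and $U_j$ are $j$-tempered, so
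\[
|\theta_j(y)-\theta_j(x)|\leq\big(\omega_j(x-y)^2-1\big)\theta_j(x)\,,\qquad|u_j(y)|\leq\omega_j(x-y)U_j(x)\,.
\]
By \eqref{eqcomm} and $\rho\leq1/2$,
\begin{equation}\label{eqstep}
|u_{j+1}|\leq(1-\theta_j)U_j+\rho\theta_jU_j=U_j-(1-\rho)\min(U_j,g_j)\leq\max\{U_j-g_j/2,\ \rho U_j\}\,.
\end{equation}

We next show that
\begin{equation}\label{eqrec}
U_{j+1}\leq\max\{U_j-c_0g_j,\ \rho U_j\}\,.
\end{equation}
Fix $x,y\in\Omega$ and let $s=2^j|x-y|$, so that $\omega_{j+1}(x-y)=(1+2s)^n$. If $s\geq1$, then
\[
\frac{|u_{j+1}(y)|}{(1+2s)^n}\leq\frac{U_j(y)}{(1+2s)^n}\leq\Big(\frac{1+s}{1+2s}\Big)^nU_j(x)\leq(2/3)^nU_j(x)\leq\rho U_j(x)\,.
\]
If $s\leq1$, then $U_j(y)/(1+2s)^n\leq U_j(x)$ and $g_j(y)/(1+2s)^n\geq6^{-n}g_j(x)$. In this case \eqref{eqstep} at the point $y$ shows that $|u_{j+1}(y)|/(1+2s)^n$ is at most the right side of \eqref{eqrec} at $x$. Taking the supremum over $y$ proves \eqref{eqrec}.

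Finally, fix $x\in\Omega$. Suppose that for some $j$,
\begin{equation}\label{eqtrap}
c_0g_j(x)\geq(1-\rho)U_j(x)\,.
\end{equation}
Then \eqref{eqrec} gives $U_{j+1}(x)\leq\rho U_j(x)$. Since $g_{j+1}\geq\rho g_j$, \eqref{eqtrap} also holds for $j+1$, and hence for all later indices. Thus $U_j(x)\to0$ and $u(x)=0$.

If \eqref{eqtrap} never holds, then \eqref{eqrec} gives $U_{j+1}(x)\leq U_j(x)-c_0g_j(x)$ for every $j$. Summing, we get $|u(x)|\leq U_0(x)-c_0\sum_jg_j(x)$. In both cases \eqref{eqsoft} holds.
\end{proof}

\subsection{Functions hidden by the noise}
We now construct, in each cell, a function that vanishes where the data are most accurate.

\begin{Theorem}\label{thmbump}
There is $\gamma_1=\gamma_1(d,p,\Lambda)>0$ such that the following holds for $\gamma\leq\gamma_1$. For every $k\in\mathbb{Z}$ and $\epsilon>0$ there are functions $b_i\in\H^p\cap C_b(\Omega)$, $i\in\I^{(k)}$, such that $b_i=0$ outside $B_i$ and, for all $c\in\R^{\I^{(k)}}$,
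\begin{equation}\label{eqbump}
\int b_i^2\,d\mu\leq m_i+\epsilon\,,\qquad\|b_i\|_0^2\geq C^{-1}h^d\,,\qquad\Big\|\sum_ic_ib_i\Big\|_p^2\leq Ch^{d-2p}|c|^2\,.
\end{equation}
\end{Theorem}
\begin{proof}
Dilate so that the cells have side $H$, where $H\geq4$ is a constant chosen below. Until that choice, constants do not depend on $H$. Fix a cell $i$ and take $z_i$ as the origin.

\emph{The starting function.} Let $u_0:=S_{-1}T\in E_0$. By the choice of $\delta$,
\begin{equation}\label{equ0}
\|T-u_0\|_0\leq2\delta\|T\|_1\leq\tfrac12\|T\|_0\,.
\end{equation}
For $|y|\leq1$ we have $\omega_0(x)\leq2^n\omega_0(x-y)$. So Lemma \ref{lemker} gives $|u_0|\leq C_1/\omega_0$ for a constant $C_1$, and therefore $U_0\leq C_1/\omega_0$.

\emph{The set to be avoided.} By \eqref{eqmi} there are a Borel set $K$ and a function $g\geq0$ such that
\[
\mu(B_i\setminus K)<m_i+\epsilon\,,\qquad\|g\|_{L^2}^2\leq2\gamma\,,\qquad G_p*g\geq1\text{ on }H^{-1}K\,.
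\]
Let $w(x):=\big(G_p*\min(g,L)\big)(x/H)$. As $L\to\infty$, the sets $B_i\cap\{w\leq1/2\}$ decrease to a subset of $B_i\setminus K$. Since $\mu$ is finite, we can fix $L$ so that
\begin{equation}\label{eqw}
\mu\big(B_i\cap\{w\leq1/2\}\big)<m_i+\epsilon\,.
\end{equation}
Let $w=\sum_{j\geq0}w_j$ be the usual Littlewood--Paley decomposition on $\R^d$, with $\hat w_j$ supported in $\{|\xi|\leq2^{j+1}\}$. Then
\begin{equation}\label{eqlp}
\sum_j4^{jp}\|w_j\|_{L^2}^2\leq C\|w\|_{H^p(\R^d)}^2\leq CH^d\gamma\,.
\end{equation}
Because $\min(g,L)$ is bounded, $\|w_j\|_{L^\infty}=O(2^{-jp})$, so the series converges uniformly. Each $w_j$ is reproduced by convolution with a dilate of a fixed Schwartz function. Hence $|w_j|\leq C\,k_j*|w_j|$, where $k_j:=2^{jd}\omega_j^{-1/2}$. The $L^1$ norm of $k_j$ is finite and independent of $j$.

\emph{The thresholds.} Let $\beta(x):=(1+|x|/H)^{-n/2}$, and for a constant $A$ define
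\[
f_j:=A\beta\cdot(k_j*|w_j|)\,,\qquad f(x):=A(H+|x|)^{-n}\,,\qquad g_j:=\rho^jf+\sum_{l=0}^j\rho^{j-l}f_l\,.
\]
Between $x$ and $y$, each of $\beta$ and $k_j*|w_j|$ changes by a factor of at most $\omega_j(x-y)^{1/2}$. So $f_j$ is $j$-tempered. The function $f$ is $0$-tempered. Thus the $g_j$ satisfy the hypotheses of Theorem \ref{thmsoft}.

We have $\beta\geq(5/4)^{-n/2}$ on $B_i$, and $H+|x|\leq5(1+|x|)$ outside $B_i$. We can therefore fix $A$, independent of $H$, so that
\[
c_0\sum_jg_j\geq2C_1w\ \text{ on }B_i\,,\qquad c_0g_0\geq C_1/\omega_0\ \text{ outside }B_i\,.
\]
Let $u_i=u_0-\sum_jS_jq_{i,j}$ be the function given by Theorem \ref{thmsoft}. By \eqref{eqsoft}, $|u_i|\leq C_1$, and $u_i$ vanishes outside $B_i\cap\{w\leq1/2\}$. Set $b_i:=u_i/C_1$. The first bound in \eqref{eqbump} then follows from \eqref{eqw}.

\emph{The size of the correction.} Since $2^p\rho=1/2$, Young's inequality for sequences and \eqref{eqlp} give
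\begin{equation}\label{eqcost}
\sum_j4^{jp}\|g_j/\beta\|_{L^2}^2\leq C\|f/\beta\|_{L^2}^2+C\sum_j4^{jp}\|f_j/\beta\|_{L^2}^2\leq C\big(H^{d-2n}+H^d\gamma\big)\,.
\end{equation}
In particular,
\[
\|u_i-u_0\|_0\leq\sum_j\|g_j\|_{L^2}\leq C\big(H^{d-2n}+H^d\gamma\big)^{1/2}\,.
\]
Choose $H$ large and then $\gamma_1$ small, so that this is at most $\frac14\|T\|_0$. By \eqref{equ0}, $\|u_i\|_0\geq\frac14\|T\|_0$. This is the second bound in \eqref{eqbump}.

\emph{Summation over the cells.} Write $T_i$, $\beta_i$ and $g_{i,j}$ for the functions attached to the cell $i$. The centers lie on a grid of mesh $H$ and $n>d$, so $\sum_i\beta_i^2\leq C$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_ic_iq_{i,j}\Big\|_0^2\leq C\sum_ic_i^2\,\|g_{i,j}/\beta_i\|_{L^2}^2\,.
\]
The $T_i$ have disjoint supports. Applying \eqref{eqsynth} and \eqref{eqcost} to
\[
\sum_ic_iu_i=S_{-1}\sum_ic_iT_i-\sum_{j\geq0}S_j\sum_ic_iq_{i,j}
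\]
gives $\|\sum_ic_iu_i\|_p^2\leq C|c|^2$. Undoing the dilation completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thmmain}}\label{subsecmain}
Write $R_\gamma:=M^24^{-(p-t)l^\dagger}$ to display the dependence of $l^\dagger$ on $\gamma$.

\emph{Upper bound, for every $\gamma>0$.} Let $k$ be a level with $N_k<\infty$, and let $u\in V_M$. We use the interpolation inequality $\|v\|_t\leq\|v\|_0^{1-t/p}\|v\|_p^{t/p}$.

The function $u-u^{(k)}$ has $\H^p$ norm at most $M$ and is annihilated by every $\phi_i$. By \eqref{eqsamp} its $L^2$ norm is at most $Ch^pM$. Hence $\|u-u^{(k)}\|_t\leq Ch^{p-t}M$.

By \eqref{eqgram}, $\|\psi_i\|_p^2\leq Ch^{d-2p}$. Then \eqref{eqsamp} gives $\|\psi_i\|_0^2\leq Ch^d$, and so $\|\psi_i\|_t^2\leq Ch^{d-2t}$. The variables $\zeta(\varphi_i)$ are independent, and by \eqref{eqmeas} their variances are at most $1/m_i$. Since $\eta^{(k)}=u^{(k)}+\sum_i\zeta(\varphi_i)\psi_i$, we obtain
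\begin{equation}\label{equpper}
\E\big[\|u-\eta^{(k)}\|_t^2\big]\leq Ch^{2(p-t)}(M^2+N_k)\,.
\end{equation}
For $k=l^\dagger$ the right side is at most $CR_\gamma$.

\emph{Lower bound, for $\gamma\leq\gamma_1(d,p,\Lambda)$.} We use Assouad's hypercube argument. Let $k=l^\dagger+1$. Since $N_k>M^2$, there is $\epsilon>0$ with
\[
h^{d-2p}\sum_i(m_i+\epsilon)^{-1}\geq M^2\,.
\]
Let $b_i$ be the functions of Theorem \ref{thmbump}, and let $C_2\geq1$ be the constant in \eqref{eqbump}. Choose amplitudes $c_i\geq0$ with
\[
c_i^2\leq(m_i+\epsilon)^{-1}\,,\qquad C_2h^{d-2p}|c|^2=M^2\,.
\]
Let $u=\sum_is_ic_ib_i$, where the $s_i$ are independent uniform signs. Then $u\in V_M$.

The $b_i$ have disjoint supports and $\int(c_ib_i)^2d\mu\leq1$. Therefore any guess of $s_i$ based on $\eta$ is wrong with probability at least $\mathbb{P}[\N(0,1)>1]>1/7$, even if the other signs are known.

Let $v$ be any estimator, and let $\sum_i\hat c_ib_i$ be the $\H^t$-orthogonal projection of $v(\eta)$ on the span of the $b_i$. By Lemma \ref{lemfried} and \eqref{eqbump},
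\[
\|u-v(\eta)\|_t^2\geq\Big\|\sum_i(s_ic_i-\hat c_i)b_i\Big\|_t^2\geq C^{-1}h^{d-2t}\sum_i(s_ic_i-\hat c_i)^2\,.
\]
The $i$th term is at least $c_i^2$ whenever $s_i\hat c_i\leq0$. Taking expectations,
\[
R(\L,\mu,M)\geq C^{-1}h^{d-2t}|c|^2\geq C^{-1}R_\gamma\,.
\]

\emph{Removing the dependence of $\gamma$ on $\Lambda$.} Let $\gamma_0:=\gamma_1(d,p,1)$ and $\gamma':=\gamma_1(d,p,\Lambda)$. For $\gamma\leq\gamma_0$, apply the lower bound to $-\Delta$ with $\gamma$, the upper bound to $-\Delta$ with $\gamma'$, and the lower bound to $\L$ with $\gamma'$:
\[
R_\gamma\leq C\,R(-\Delta,\mu,M)\leq CR_{\gamma'}\leq C\,R(\L,\mu,M)\,.
\]
This proves \eqref{eqmain}. Since $l^\dagger$ does not depend on $a$, \eqref{equniv} follows.\qed

\subsection{Proof of Theorem \ref{thmeig}}\label{subseceig}
\emph{Lower bound, for every $\gamma>0$.} At level $k=k_r-1$, fewer than $r$ cells are poorly observed. For these cells let $\phi_i$ be the uniform probability measure on $B_i$, whose energy $\mathcal{E}_h$ is a finite constant. For the other cells let $\phi_i$ be given by Lemma \ref{lemmeas}.

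Every $r$-dimensional subspace of $\H^p\cap C_b(\Omega)$ contains a function $v\neq0$ with $[\phi_i,v]=0$ for all poorly observed $i$. For the other cells, \eqref{eqmeas} gives
\[
[\phi_i,v]^2\leq\int v^2\,d\phi_i\leq h^{2p-d}\int_{B_i}v^2\,d\mu\,.
\]
By \eqref{eqsamp}, $\|v\|_0^2\leq Ch^{2p}\big(\|v\|_p^2+\int v^2d\mu\big)$. Hence $\lambda_r(\L^p+\mu)\geq C^{-1}4^{pk_r}$.

\emph{Upper bound, for $\gamma\leq\gamma_1(d,p,\Lambda)$.} Apply Theorem \ref{thmbump} at level $k_r$ with $\epsilon=h^{d-2p}$. Let $F$ be the span of the functions $b_i$ of $r$ poorly observed cells. For $v=\sum_ic_ib_i\in F$, \eqref{eqbump} gives
\[
\|v\|_p^2+\int v^2\,d\mu\leq Ch^{d-2p}|c|^2\leq Ch^{-2p}\|v\|_0^2\,.
\]
Hence $\lambda_r(\L^p+\mu)\leq C4^{pk_r}$.

Finally, let $\gamma\leq\gamma_0$ and let $\gamma'$ be as in Subsection \ref{subsecmain}. Then
\[
\lambda_r(\L^p+\mu)\leq C4^{pk_r(\gamma')}\leq C\lambda_r\big((-\Delta)^p+\mu\big)\leq C4^{pk_r(\gamma)}\,.
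\]
This proves \eqref{eqeig}. Since $k_r$ does not depend on $a$, \eqref{eqeiguniv} follows.\qed

\end{document}
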